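\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Slow Scans under the Spectral Condition: The Price of Repeated Updates in High-Temperature Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eldan, Koehler and Zeitouni proved a dimension-free Poincar\'e inequality for the Glauber dynamics of Ising models with $0\preceq J\preceq\beta\,\Id$ and $\beta<1$. We show that, however small $\beta>0$ is, the analogous inequality for deterministic update schedules can fail by a power of the dimension. For large $n$ we give an explicit model on $n$ spins, and a round of updates visiting every spin, that has to be repeated $n^{c\beta}$ times before the chain mixes. After some of the updates are deleted, $O(\log n)$ repetitions suffice. We also prove matching upper bounds for $\beta\le1/2$. For rounds of length at most $n^2$, the worst relaxation and mixing times are $n^{\Theta(\beta)}$ rounds. If each spin is updated at most $R$ times per round and $\log R\le(\beta\log n)^{2/3}$, the worst relaxation time is of order $R(\beta\log n)^2$ rounds, so it grows linearly with the number of updates per spin.
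\end{abstract}

\section{Introduction}
This paper asks how much of the high temperature theory of Ising models depends on the sites being updated in random order. Let $\mu$ be the uniform measure on $\{\pm1\}^n$, and let $\cI(n,\beta)$ be the class of probability measures
\begin{equation}\label{eq:ising}
\frac{d\nu}{d\mu}(x)=\frac1Z\exp\Big(\frac12\langle x,Jx\rangle+\langle h,x\rangle\Big),
\qquad 0\preceq J\preceq\beta\,\Id,\quad h\in\RR^n.
\end{equation}
Throughout, $0<\beta<1$. Write $P_v\varphi=\EE_\nu[\varphi(X)\mid X_{\sim v}]$ for the heat-bath update of the site $v$, and $Q_v=\Id-P_v$. Both are orthogonal projections in $L^2(\nu)$, whose norm we denote by $\|\cdot\|$. Eldan, Koehler and Zeitouni \cite[Theorem 1]{EKZ} proved that every $\nu\in\cI(n,\beta)$ satisfies
\begin{equation}\label{eq:ekz}
(1-\beta)\Var_\nu(\varphi)\le\sum_v\|Q_v\varphi\|^2.
\end{equation}
Thus the dynamics that picks its sites at random relaxes after a bounded number of updates per spin. This has since been upgraded to mixing in $O(n\log n)$ steps \cite{AJKPV,CE} and extended to randomly chosen blocks \cite{CCP}, and the assumption on $J$ has been weakened \cite{AKV,Wang,GSZ}.

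The spectral condition in \eqref{eq:ising} serves as a substitute for Dobrushin's uniqueness condition \cite{Dob}, and Dobrushin's condition does not need the sites to be random \cite{DGJ,Hayes}. Call a sequence of sites $w=(v_1,\dots,v_T)$ a \emph{round} if it contains every site. Its \emph{length} is $T$, and its \emph{multiplicity} is the largest number of times that one site occurs. Performing these updates in order gives the Markov operator $P_w=P_{v_1}\cdots P_{v_T}$. We define its \emph{relaxation time} $\tau(\nu,w)$ as the best constant in the Poincar\'e inequality
\begin{equation}\label{eq:tau}
\Var_\nu(\varphi)\le\tau\,\big(\Var_\nu(\varphi)-\Var_\nu(P_w\varphi)\big).
\end{equation}
Its \emph{mixing time} $\tmix(\nu,w)$ is the least $s$ with $\max_x\|P_w^s(x,\cdot)-\nu\|_{TV}\le1/4$. Both are measured in rounds, however long a round may be.

The proof of \eqref{eq:ekz} gives a specific reason to expect a dimension-free bound on $\tau$. It decomposes $\nu$ into \emph{needles}, which are models in $\cI(n,\beta)$ with $J$ of rank one, and checks that the needles satisfy an $\ell_2$ form of Dobrushin's condition. As a result, every needle satisfies \eqref{eq:tau} with $\tau\le1/(1-\beta^2)$, for every round (see Section~\ref{sec:examples}). The question is whether $\nu$ inherits this inequality from its needles, as it inherits \eqref{eq:ekz}.

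Our main result is that it does not, at any value of $\beta$. There are universal constants $c,C>0$ such that, whenever $\beta\log n\ge C$, some $\nu\in\cI(n,\beta)$ and some round of length at most $n^2$ satisfy
\begin{equation}\label{eq:intro1}
\tau(\nu,w)\ge n^{c\beta}\qquad\text{and}\qquad\tmix(\nu,w)\ge n^{c\beta}.
\end{equation}
The model is translation invariant on a cycle and has no external field. The round consists of $R$ ordinary systematic scans that travel around the cycle together, at fixed distances from one another. One might expect $R$ scans to need fewer revolutions than one. In our example they need almost $R$ times as many to relax, as long as $\log R$ is small compared with $\beta\log n$.

We prove two upper bounds which show that the example is essentially the worst one. First, for $\beta\le1/2$ every round of length $T$ has $\tau\le2T^{2\beta}$ and $\tmix=O(T^{2\beta}\log n)$. So the exponent in \eqref{eq:intro1} has the right order in $\beta$. Second, for $\beta\le1/2$, $\beta\log n\ge C$ and $0\le\log R\le(\beta\log n)^{2/3}$,
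\begin{equation}\label{eq:intro2}
\sup\big\{\tau(\nu,w):\ \nu\in\cI(n,\beta),\ w\text{ of multiplicity at most }R\big\}
\asymp R\,(\beta\log n)^2,
\end{equation}
with universal implied constants. For fixed $\beta<1$ and any $R=n^{o(1)}$, the same formula holds up to a factor $R^{o(1)}$ and constants depending on $\beta$. We have not optimized the constants, and the value of $c$ in \eqref{eq:intro1} is small. We do not determine the worst case over rounds of superpolynomial length.

For general Gibbs samplers, it is known that the scan order can change the mixing time by polynomial factors \cite{RR,HDMR}. Gaitonde and Mossel \cite[Theorem 1.3]{GM} proved a comparison with random updates that applies to every round and is sharp for general distributions. Combined with \eqref{eq:ekz}, it gives $\tau\le8nT/(1-\beta)$. See also \cite{BR} for recent results on the ordinary scan. Peres and Winkler \cite{PW} showed that extra updates cannot delay a monotone system started from its top state, and Holroyd \cite{Hol} gave counterexamples outside that setting. Our example gives a polynomial delay with soft pair interactions of arbitrarily small operator norm.

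The closest precedent for the construction is in numerical linear algebra. Oswald \cite{Osw} used Toeplitz matrices to show that successive over-relaxation can lose a logarithmic factor on a well-conditioned system, because the triangular part of a bounded matrix may have norm of order $\log n$. That mechanism accounts for the logarithms in \eqref{eq:intro2}. Our contribution is the dependence on $R$, which turns the logarithm into a power of $n$. In the example, one round rotates a certain test function by a small angle. We place the $R$ scans on a Cantor set chosen so that this rotation is split into $R$ nearly equal steps. A projection loses the square of its step, so the total loss is divided by about $R$. Losing little through many small steps is the principle behind the quantum Zeno effect and the divergent products of projections in \cite{KP}. The work lies in realizing it with the updates of weakly interacting spins.

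The example is constructed in Section~\ref{sec:lower}, Theorem~\ref{thm:lower}. Section~\ref{sec:upper} proves the upper bound in \eqref{eq:intro2}, Theorem~\ref{thm:upper}. Section~\ref{sec:mixing} bounds the mixing time in terms of the length of the round, and Section~\ref{sec:examples} discusses examples. A known estimate used in both upper bounds is proved in Appendix~\ref{app}.

\section{A slow round}\label{sec:lower}
Let $\|\cdot\|_0$ be the operator norm on mean zero functions in $L^2(\nu)$, so that
\[
\tau(\nu,w)=\frac1{1-\|P_w\|_0^2}.
\]
This norm is the same for $P_w$ and for its adjoint $P_w^*=P_{v_T}\cdots P_{v_1}$. It is also unchanged if we allow complex valued functions, as we do in this section.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. If $\beta\in(0,1)$ and $\beta\log n\ge C$, there is $\nu\in\cI(n,\beta)$ with $h=0$ such that, for every $1\le R\le n^{c\beta}$, some round $w$ of multiplicity at most $R$ satisfies
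\[
\min\{\tau(\nu,w),\tmix(\nu,w)\}\ge c\,R\,(\beta\log n)^2
\exp\Big(-\frac{C(\log R)^3}{(\beta\log n)^2}\Big).
\]
For the same $\nu$, some round of length at most $n^2$ has $\min\{\tau,\tmix\}\ge n^{c\beta}$.
\end{theorem}

We will not follow the true evolution of a test function. It is enough to exhibit an idealized one. A \emph{path} along a sequence of sites $w=(v_1,\dots,v_T)$ is a sequence of functions $u_0,\dots,u_T$ with $u_t-u_{t-1}\in\mathrm{Im}(Q_{v_t})$ for all $t$. Its \emph{cost} is $\sum_t\|Q_{v_t}u_{t-1}\|^2$. The next lemma is a form of the easy half of the Xu--Zikatanov identity \cite{XZ}, and is also close to Gao's union bound \cite{Gao}.

\begin{lemma}\label{lem:path}
For every function $f$ and every path $u$ along $w$,
\[
\big|\langle P_w^*f,u_T\rangle-\langle f,u_0\rangle\big|^2
\le\big(\|f\|^2-\|P_w^*f\|^2\big)\cdot\mathrm{cost}(u).
\]
\end{lemma}
\begin{proof}
Put $f_0=f$ and $f_t=P_{v_t}f_{t-1}$. Since $f_t$ is orthogonal to $u_t-u_{t-1}$,
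\[
\langle f_t,u_t\rangle-\langle f_{t-1},u_{t-1}\rangle
=-\langle Q_{v_t}f_{t-1},Q_{v_t}u_{t-1}\rangle.
\]
Sum over $t$, apply Cauchy--Schwarz, and use $\|Q_{v_t}f_{t-1}\|^2=\|f_{t-1}\|^2-\|f_t\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define the model and the round, and then construct a cheap path that returns to its starting point up to a phase. Three lemmas are stated along the way and proved in the subsections below. Set
\[
\varepsilon=\beta/40,\qquad m=\lfloor n/2\rfloor,\qquad L=\lfloor\log_{256}m\rfloor.
\]
If $C$ is large, then $\varepsilon L\asymp\beta\log n$ and $\varepsilon L\ge1$. In particular $L\ge40$.

\medskip\noindent\emph{The model.}
Define an odd function on $\ZZ$ by
\[
\kappa(d)=\begin{cases}
\varepsilon/d&\text{if }4^s\le|d|<2\cdot4^s\text{ for some }s\in\{L+1,\dots,3L\},\\
0&\text{otherwise.}
\end{cases}
\]
This is the kernel of the Hilbert transform with every second octave removed. Each remaining octave satisfies
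\begin{equation}\label{eq:octave}
\varepsilon\le2\sum_{4^s\le d<2\cdot4^s}\kappa(d)\le2\varepsilon.
\end{equation}
Place two spins $\sigma_j,\sigma'_j$ at each $j\in\ZZ_m$, and let
\[
\nu(\sigma,\sigma')\propto\exp\Big(\sum_{j\in\ZZ_m}\sum_{d\in\ZZ}\kappa(d)\,\sigma_j\sigma'_{j-d}\Big).
\]
If $n$ is odd, add one independent uniform spin and update it once per round. None of the functions below depends on it, so we ignore it. The interaction matrix with zero diagonal is the symmetric matrix
\[
M=\begin{pmatrix}0&K\\-K&0\end{pmatrix},\qquad (Ka)_j=\sum_d\kappa(d)a_{j-d}.
\]

\begin{lemma}\label{lem:norm}
We have $\|M\|_{OP}\le10\varepsilon$.
\end{lemma}

Taking $J=M+(\beta/4)\Id$ shows that $\nu\in\cI(n,\beta/2)$. Our path will consist of the mean zero functions
\[
U(\alpha)=\sum_v\alpha_v\,Q_vX_v,\qquad\alpha\in\CC^{2m}.
\]
Changing the coordinate $\alpha_v$ changes $U(\alpha)$ by an element of $\mathrm{Im}(Q_v)$. The next lemma reduces the cost of such a step to linear algebra.

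\begin{lemma}\label{lem:linear}
For every $\alpha\in\CC^{2m}$ and every site $v$,
\[
\|U(\alpha)\|^2\ge|\alpha|^2/8,\qquad
\|Q_vU(\alpha)\|\le|(\alpha-M\alpha)_v|+4L2^{-L}|\alpha|_\infty.
\]
\end{lemma}

\noindent\emph{The round.}
Fix an integer $0\le k\le\varepsilon L/2$. Let $s_0=L$ and $\cC_0=\{0\}$. If $k\ge1$, put $p=\lfloor L/k\rfloor$ and, for $1\le l\le k$,
\[
s_l=L+lp,\qquad\cC_l=\cC_{l-1}\cup(\cC_{l-1}+3\cdot4^{s_l}).
\]
By induction $\cC_l\subset[0,4^{s_l+1})$. Hence the distance between a point of $\cC_{l-1}$ and a point of its translate lies in $(2\cdot4^{s_l},4^{s_l+1})$, which is one of the removed octaves. The set $\cC=\cC_k$ therefore has $2^k$ elements, its maximum $\Delta$ is less than $4^{2L+1}$, and
\begin{equation}\label{eq:indep}
\kappa(e-e')=0\qquad\text{for all }e,e'\in\cC.
\end{equation}
The round $w$ has $m$ stages. At stage $t=1,\dots,m$ it updates $\sigma_{t-e}$ and $\sigma'_{t-e}$ for all $e\in\cC$, in any order. Each spin is updated $2^k$ times. By \eqref{eq:indep}, the spins updated in one stage do not interact.

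\medskip\noindent\emph{The path.}
For $r\ge0$ let $\Psi(r)=2\sum_{d>r}\kappa(d)$. The following lemma determines how the rotation is shared among the $2^k$ scans.

\begin{lemma}\label{lem:weights}
There are complex numbers $(b_e)_{e\in\cC}$ with $\sum_eb_e=1$, and a real number $W\in[\varepsilon L,4\varepsilon L]$, such that
\begin{equation}\label{eq:balance}
\sum_{e'\in\cC}\big(\sgn(e-e')-\ii\Psi(|e-e'|)\big)b_{e'}=-\ii W
\qquad\text{for all }e\in\cC.
\end{equation}
Moreover $\sum_e|b_e|\le2^{k/2}$, and $S:=\sum_e|b_e|^2$ satisfies
\[
2^{-k}\le S\le2^{-k}\exp\big(4k^3/(\varepsilon L)^2\big).
\]
\end{lemma}

Let $F_*=(\ii W-1)/2$ and $\lambda=(F_*+1)/F_*$. Since $W$ is real, $\lambda=\exp(\ii\phi)$ for some $\phi\in[-\pi,\pi]$. Put $\zeta=\exp(\ii\phi/m)$. Define
\begin{equation}\label{eq:F}
F(r)=F_*+\sum_{e\in\cC,\ e\le r}b_e
\end{equation}
for $0\le r<m$, and extend $F$ to $\ZZ$ by $F(r+m)=\lambda F(r)$. Because $F=\lambda F_*$ on $[\Delta,m)$, formula \eqref{eq:F} remains valid for $\Delta-m\le r<m$. Also $\sup|F|\le W+2^{k/2}\le L2^{k/2}$. Consider the travelling wave
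\[
a_j(t)=\zeta^jF(t-j),\qquad\alpha(t)=(a(t),\ii a(t))\in\CC^{2m}.
\]
It is well defined for $j\in\ZZ_m$, since $\zeta^m=\lambda$, and it satisfies $\alpha(m)=\lambda\alpha(0)$. The vectors $\alpha(t-1)$ and $\alpha(t)$ differ only at sites updated in stage $t$. Changing those coordinates one at a time and applying $U$ gives a path along $w$ from $u_0=U(\alpha(0))$ to $\lambda u_0$.

We now compute its cost. Since the sites of one stage do not interact, the value of $(\alpha-M\alpha)_v$ just before $v$ is updated equals its value at the start of the stage. For $\alpha=(a,\ii a)$ we have $\alpha-M\alpha=(y,\ii y)$ with $y=a-\ii Ka$. At the start of stage $t$, for $j=t-e$,
\begin{equation}\label{eq:residual}
y_j=\zeta^j\Big(F(e-1)-\ii\sum_d\kappa(d)\zeta^{-d}F(e-1+d)\Big).
\end{equation}
First omit the factor $\zeta^{-d}$. All the arguments of $F$ lie in the range where \eqref{eq:F} holds. Using that $\kappa$ is odd, and then \eqref{eq:indep}, we get
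\[
\sum_d\kappa(d)F(e-1+d)=\sum_{e'}b_{e'}\sum_{d>e'-e}\kappa(d)
=\frac12\sum_{e'}\Psi(|e-e'|)\,b_{e'}.
\]
Since the weights sum to one,
\[
F(e-1)=\frac{\ii W}2-\frac{b_e}2+\frac12\sum_{e'}\sgn(e-e')\,b_{e'}.
\]
By \eqref{eq:balance}, the bracket in \eqref{eq:residual} is then exactly $-b_e/2$. Restoring $\zeta^{-d}$ changes it by at most $\sup|F|$ times
\[
\sum_d|\kappa(d)|\,\frac{\pi|d|}{m}\le\frac{4\pi\varepsilon\,4^{3L}}{4^{4L}}\le2^{-L}.
\]
By Lemma~\ref{lem:linear}, each update made by the scan $e$ therefore costs at most $(|b_e|/2+\delta)^2$, where $\delta=5L^22^{k/2-L}$. As $L\ge40$ and $k\le L/80$, we have $\delta\le2^{-k-1}$. Each scan makes $2m$ updates, so
\[
\mathrm{cost}\le2m\sum_{e\in\cC}\Big(\frac{|b_e|^2}2+2\delta^2\Big)\le m(S+2^{-k})\le2mS.
\]
On the other hand, $|a_j(0)|=|F_*|\ge W/2$ for at least $m-\Delta\ge m/2$ values of $j$. Lemma~\ref{lem:linear} gives $\|u_0\|^2\ge mW^2/32$. After rescaling so that $\|u_0\|=1$, the cost of the path is at most
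\[
\eta:=64S/W^2.
\]

\noindent\emph{Conclusion.}
Concatenating the path with its multiples by $\lambda,\dots,\lambda^{s-1}$ gives a path along $s$ rounds, from $u_0$ to $\lambda^su_0$, of cost at most $s\eta$. Let $q=\|(P_w^*)^su_0\|\le1$. Lemma~\ref{lem:path} with $f=u_0$ gives $(1-q)^2\le(1-q^2)s\eta$, and hence $1-q^2\le(1+q)^2s\eta$. Thus
\begin{equation}\label{eq:powers}
\|P_w^s\|_0^2\ge1-4s\eta\qquad\text{for all }s\ge1.
\end{equation}
The case $s=1$ gives $\tau\ge1/(4\eta)$.

Next take $s=\tmix$. Any two rows of $P_w^s$ are within $1/2$ in total variation, so $P_w^s$ contracts the oscillation $\max\varphi-\min\varphi$ of a real function by a factor $1/2$. The Markov operator $(P_w^*)^s$ does not increase oscillations. Now $\|P_w^s\|_0^2$ is an eigenvalue of $P_w^s(P_w^*)^s$ with a nonconstant real eigenfunction, so it is at most $1/2$. By \eqref{eq:powers}, $\tmix\ge1/(8\eta)$. With Lemma~\ref{lem:weights}, we have shown that for all integers $0\le k\le\varepsilon L/2$,
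\begin{equation}\label{eq:explicit}
\min\{\tau,\tmix\}\ge\frac{(\varepsilon L)^2}{512}\,2^k\exp\Big(-\frac{4k^3}{(\varepsilon L)^2}\Big).
\end{equation}
The first claim of the theorem follows with $k=\lfloor\log_2R\rfloor$. For the second, take $k=\lfloor\varepsilon L/4\rfloor$. The round has length at most $2^kn\le n^2$. For $C$ large, the right side of \eqref{eq:explicit} is at least $2^k\exp(-k/4)\ge\exp(2k/5)\ge n^{c\beta}$.
\end{proof}

\subsection{The weights on the Cantor set}
This is where the removed octaves are needed. They make $\Psi$ constant on the distances between the two halves of $\cC_l$, so that \eqref{eq:balance} can be solved one scale at a time.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\Psi_l=2\sum_{d\ge4^{s_l+1}}\kappa(d)$. Then $\Psi_0=\Psi(0)$, and for $l\ge1$ we have $\Psi(|e-e'|)=\Psi_l$ whenever $e,e'$ lie in different halves of $\cC_l$. By \eqref{eq:octave} and $s_k\le2L$,
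\[
\Psi_0\le4\varepsilon L,\qquad\Psi_k\ge\varepsilon L,\qquad
\Psi_{l-1}-\Psi_l\ge\varepsilon p\ge\frac{\varepsilon L}{2k}\ge1\quad(1\le l\le k).
\]
We construct weights on $\cC_l$ that sum to one and satisfy \eqref{eq:balance}, with $\cC_l$ in place of $\cC$, for a real constant $W_l\in[\Psi_l,\Psi_0]$. For $l=0$ take the weight $1$ and $W_0=\Psi_0$. Given the weights on $\cC_{l-1}$, put
\[
\gamma_l=W_{l-1}-\Psi_l\ge\frac{\varepsilon L}{2k}\ge1,\qquad
z=\frac12\Big(1+\frac{\ii}{\gamma_l}\Big).
\]
Use the old weights multiplied by $z$ on the lower half of $\cC_l$, and multiplied by $\bar z$ on the upper half. They sum to $z+\bar z=1$. The left side of \eqref{eq:balance} becomes
\begin{align*}
-\ii W_{l-1}z+(-1-\ii\Psi_l)\bar z&=-\ii\Psi_l-\ii\gamma_lz-\bar z&&\text{on the lower half},\\
-\ii W_{l-1}\bar z+(1-\ii\Psi_l)z&=-\ii\Psi_l-\ii\gamma_l\bar z+z&&\text{on the upper half}.
\end{align*}
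Both expressions equal $-\ii W_l$, where
\[
W_l=\Psi_l+\frac12\Big(\gamma_l-\frac1{\gamma_l}\Big)\in[\Psi_l,W_{l-1}].
\]
This completes the induction, and we take $W=W_k$. Finally,
\[
\sum_e|b_e|=\prod_{l=1}^k(1+\gamma_l^{-2})^{1/2},\qquad
S=2^{-k}\prod_{l=1}^k(1+\gamma_l^{-2}),
\]
and the stated bounds follow from those on $\gamma_l$.
\end{proof}

\subsection{Estimates for the model}
\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The matrix $K$ is circulant and $\kappa$ is odd, so
\[
\|M\|_{OP}=\|K\|_{OP}\le2\varepsilon\sup_{0<\xi\le\pi}\ \sum_{s=L+1}^{3L}
\Big|\sum_{4^s\le d<2\cdot4^s}\frac{\sin(d\xi)}d\Big|.
\]
The inner sum has absolute value at most $4^s\xi$, since $|\sin(d\xi)|\le d\xi$. Sums of $\sin(d\xi)$ over intervals are bounded by $1/\sin(\xi/2)\le\pi/\xi$, so summation by parts also gives the bound $\pi/(4^s\xi)$. Use the first bound when $4^s\xi\le\sqrt\pi$ and the second otherwise. The two geometric series add up to at most $\frac83\sqrt\pi<5$.
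\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\rho=2^{-L}$. Every row of $M$ has $\ell_2$ norm at most $\rho$ and $\ell_1$ norm at most $L$. By symmetry $\EE X=0$. Since $\nu\in\cI(n,1/2)$, inequality \eqref{eq:ekz} gives
\begin{equation}\label{eq:cov}
\Big\|\sum_v\alpha_vX_v\Big\|^2\le2|\alpha|^2.
\end{equation}
In particular the local fields $\theta_v=(MX)_v$ satisfy $\|\theta_v\|^2\le2\rho^2$. Write $\psi_v=Q_vX_v=X_v-\tanh\theta_v$. This function is orthogonal to $X_{v'}$ for $v'\ne v$, and $\langle\psi_v,X_v\rangle=1-\EE\tanh^2\theta_v\ge1/2$. Hence $\langle U(\alpha),\sum_v\alpha_vX_v\rangle\ge|\alpha|^2/2$. The first claim follows from Cauchy--Schwarz and \eqref{eq:cov}.

For the second, let $\partial_vu$ be half the difference between the values of $u$ at $x_v=1$ and at $x_v=-1$. Then $Q_vu=\psi_v\partial_vu$ and $\EE[\psi_v^2\mid X_{\sim v}]\le1$, so $\|Q_vu\|\le\|\partial_vu\|$. We have $\partial_v\psi_v=1$. For $v'\ne v$, the mean value theorem gives $\partial_v\psi_{v'}=-M_{vv'}(1-\tanh^2\xi)$ for some $\xi$ with $|\xi-\theta_{v'}|\le2\rho$. Since $\tanh^2\xi\le|\xi|$,
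\[
\|\partial_v\psi_{v'}+M_{vv'}\|\le4\rho\,|M_{vv'}|.
\]
Summing over $v'$ gives $\|\partial_vU(\alpha)-(\alpha-M\alpha)_v\|\le4\rho L|\alpha|_\infty$.
\end{proof}

\section{A matching Poincar\'e inequality}\label{sec:upper}
We now show that no model in $\cI(n,\beta)$ loses more than linearly in the multiplicity. Together with Theorem~\ref{thm:lower}, this proves \eqref{eq:intro2}.

\begin{theorem}\label{thm:upper}
For $\beta\in(0,1)$, every $\nu\in\cI(n,\beta)$ and every round $w$ of multiplicity at most $R$,
\[
\tau(\nu,w)\le\frac{8+216\,R\,\beta^2(1+\log_2n)^2}{1-\beta}.
\]
\end{theorem}

The proof uses the decomposition into product measures of Bauerschmidt and Bodineau \cite{BB}. Let $X\sim\nu$, let $\Gamma$ be an independent standard Gaussian vector in $\RR^n$, and set
\[
Y=J^{1/2}X+\Gamma,\qquad\Theta=h+J^{1/2}Y.
\]
The joint density of $(X,Y)$ is proportional to $\exp(-|y|^2/2+\langle h+J^{1/2}y,x\rangle)$. So, given $Y$, the spins are independent with means $\tanh\Theta_v$. The following estimate is known, see \cite{BB,CE}. We include its proof in Appendix~\ref{app}. Here $\Ent(f)=\EE f\log f-\EE f\log\EE f$.

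\begin{lemma}\label{lem:conserve}
For all $f\ge0$ and all real $g$ on $\{\pm1\}^n$,
\[
(1-\beta)\Ent_\nu(f)\le\EE\Ent(f(X)\mid Y),\qquad
(1-\beta)\Var_\nu(g)\le\EE\Var(g(X)\mid Y).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:path} again, this time to a cheap path that loses a definite part of its norm. Label the sites $1,\dots,n$ in the order of their first appearance in $w$. Let $g$ be real with mean zero, and for $0\le k\le n$ define
\[
G_k=\EE[g(X)\mid Y,X_{>k}],\qquad g_k(x)=\EE[G_k\mid X=x].
\]
Then $g_0=g$, and $(G_k)$ is a reverse martingale. Put
\[
A:=\EE\Var(g(X)\mid Y)=\|g\|^2-\EE G_n^2=\sum_{k=1}^n\EE(G_{k-1}-G_k)^2.
\]
Conditional independence gives $\EE[G_{k-1}-G_k\mid Y,X_{\sim k}]=0$. Therefore $P_k(g_{k-1}-g_k)=0$, that is, $g_{k-1}-g_k\in\mathrm{Im}(Q_k)$. By Jensen's inequality, $\sum_k\|g_{k-1}-g_k\|^2\le A$.

Let $k(t)$ be the number of distinct sites among $v_1,\dots,v_t$. Then $u_t=g_{k(t)}$ is a path along $w$. To bound its cost we need to know that $g_k$ depends only weakly on the first $k$ spins. With $\ell=1+\lfloor\log_2n\rfloor$, Lemma~\ref{lem:maximal} below states that
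\[
\sum_{j=1}^n\max_{k\ge j}\|Q_jg_k\|^2\le27\beta^2\ell^2A.
\]
The first update of $j$ costs $\|Q_jg_{j-1}\|^2\le2\|g_{j-1}-g_j\|^2+2\|Q_jg_j\|^2$. Each of its at most $R-1$ later updates costs $\|Q_jg_k\|^2$ for some $k\ge j$. So the total cost is at most $(2+54R\beta^2\ell^2)A$. On the other hand,
\[
\langle g,u_0\rangle-\langle P_w^*g,u_T\rangle
\ge\|g\|^2-\|g\|\,\|g_n\|\ge\frac{\|g\|^2-\|g_n\|^2}2\ge\frac A2,
\]
because $\|g_n\|^2\le\EE G_n^2$. Lemma~\ref{lem:path} now gives
\[
A\le(8+216R\beta^2\ell^2)\big(\|g\|^2-\|P_w^*g\|^2\big).
\]
By Lemma~\ref{lem:conserve}, $A\ge(1-\beta)\|g\|^2$, and the theorem follows.
\end{proof}

\subsection{A maximal inequality}
The remaining estimate combines Gaussian smoothing with the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:maximal}
In the notation above, $\sum_j\max_{k\ge j}\|Q_jg_k\|^2\le27\beta^2\ell^2A$.
\end{lemma}
\begin{proof}
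Write $G_k=G_k(\Theta,X)$, where $G_k(\theta,x)$ is the average of $g$ when its first $k$ arguments are independent with means $\tanh\theta_l$ and the others are frozen at $x_{>k}$. Let $V_k=\nabla_\theta G_k(\Theta,X)$. Its coordinates are $V_k^l=0$ for $l>k$, and
\[
V_k^l=\EE[g(X)(X_l-\tanh\Theta_l)\mid Y,X_{>k}]\qquad\text{for }l\le k.
\]
For fixed $l$, the sequence $(V_k^l)_{k\ge l}$ is a reverse martingale. Its first term is the conditional covariance of $G_{l-1}$ and $X_l$ given $(Y,X_{>l})$, so $\EE(V_l^l)^2\le\EE(G_{l-1}-G_l)^2$.

Consider a family of disjoint intervals $(a,b]\subset(0,n]$ with integer endpoints, and the sum of $\EE(V_b^l-V_a^l)^2$ over the family. Intervals with $b<l$ contribute nothing. At most one interval contains $l$, and it contributes at most $\EE(V_l^l)^2$. By orthogonality of increments, the remaining intervals together contribute at most $\EE(V_l^l)^2$. Summing over $l$,
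\begin{equation}\label{eq:variation}
\sum_{(a,b]}\EE|V_b-V_a|^2\le2A.
\end{equation}

Now fix $X=x$, so that $\Theta=h+Jx+J^{1/2}\Gamma$, and write $\EE_\Gamma$ for the expectation over $\Gamma$. Let $x^j$ be $x$ with its $j$th spin flipped. Replacing $x$ by $x^j$ has the same effect on $\Theta$ as translating $\Gamma$ by $c_j=-2x_jJ^{1/2}\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector. Define
\[
N_j=\exp\big(\langle c_j,\Gamma\rangle-|c_j|^2/2\big)-1,\qquad D_j(k)=\EE_\Gamma[G_kN_j].
\]
The $N_j$ have mean zero, so $D_j(0)=0$. For $k\ge j$ the function $G_k(\theta,x)$ does not depend on $x_j$, and the Gaussian change of variables gives
\begin{equation}\label{eq:flip}
D_j(k)=g_k(x^j)-g_k(x).
\end{equation}
The Gram matrix of the $N_j$ has entries $\exp(4x_jx_lJ_{jl})-1$. Expand it in entrywise powers. The operator norm is submultiplicative for the entrywise product, so this matrix has norm at most $\exp(4\beta)-1\le54\beta$. Together with the Gaussian Poincar\'e inequality, this yields
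\begin{equation}\label{eq:bessel}
\sum_j\big(D_j(b)-D_j(a)\big)^2\le54\beta\Var_\Gamma(G_b-G_a)\le54\beta^2\,\EE_\Gamma|V_b-V_a|^2.
\end{equation}

Every interval $(0,k]$ is a disjoint union of at most $\ell$ dyadic intervals. Hence $\max_kD_j(k)^2\le\ell\sum(D_j(b)-D_j(a))^2$, where the sum is over all dyadic intervals $(a,b]\subset(0,n]$. These form $\ell$ families of disjoint intervals. Averaging \eqref{eq:bessel} over $x\sim\nu$ and applying \eqref{eq:variation} to each family, we obtain
\[
\sum_j\EE\max_kD_j(k)^2\le108\beta^2\ell^2A.
\]
Finally, $\|Q_ju\|^2\le\frac14\EE(u(X^j)-u(X))^2$ for every real $u$, so \eqref{eq:flip} completes the proof.
\end{proof}

\section{Mixing time for rounds of polynomial length}\label{sec:mixing}
Theorem~\ref{thm:lower} stops at $R=n^{c\beta}$. The next result shows that some such restriction is necessary. Define the \emph{depth} of a round as the least number of consecutive pieces into which it can be cut so that $J_{vv'}=0$ for any two distinct sites in the same piece. The depth is at most the length.

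\begin{theorem}\label{thm:mixing}
Let $\beta\in(0,1)$ and $\nu\in\cI(n,\beta)$. Let $w$ be a round of depth at most $D$, and put $\Lambda=(1-\beta)^{-\lceil\log_2D\rceil}$. Then $\Ent_\nu(P_w^*f)\le(1-1/\Lambda)\Ent_\nu(f)$ for all $f\ge0$, and
\[
\tau(\nu,w)\le\Lambda,\qquad\tmix(\nu,w)\le2+\Lambda\log(24n^{3/2}).
\]
\end{theorem}
\begin{proof}
We use a two-block recursion of the kind familiar from lattice systems \cite{Cesi}, applied to time rather than space. For a set of sites $B$, let $P_Bf=\EE[f\mid X_{B^c}]$ and
\[
H_B(f)=\EE\Ent(f\mid X_{B^c})=\Ent_\nu(f)-\Ent_\nu(P_Bf).
\]
Put $\gamma=1/(1-\beta)$. We first record a case of the approximate Shearer inequality of \cite{CCP}:
\begin{equation}\label{eq:twoblock}
H_{B\cup B'}(f)\le\gamma\,\big(H_B(f)+H_{B'}(f)\big).
\end{equation}
To check it in our normalization, condition on the spins outside $B\cup B'$. This preserves the bound on $J$, so we may assume that $B\cup B'$ contains all sites. Given $Y$ the measure is a product, and tensorization gives
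\[
\EE\Ent(f\mid Y)\le\EE\Ent(f\mid Y,X_{B^c})+\EE\Ent(f\mid Y,X_{(B')^c}).
\]
By Jensen's inequality the right side is at most $H_B(f)+H_{B'}(f)$. Lemma~\ref{lem:conserve} then gives \eqref{eq:twoblock}.

We claim that for any sets $B_1,\dots,B_r$ with $r\le2^d$ and union $\Omega$,
\begin{equation}\label{eq:recursion}
H_\Omega(f)\le\gamma^d\big(\Ent_\nu(f)-\Ent_\nu(P_{B_r}\cdots P_{B_1}f)\big).
\end{equation}
This is immediate for $r=1$. Otherwise, cut the sequence into two nonempty parts of length at most $2^{d-1}$, with unions $B$ and $B'$. Let $f'$ be the function obtained after the first part, and let $\delta_1,\delta_2\ge0$ be the entropies lost in the two parts. Since $P_Bf'=P_Bf$ and $P_\Omega f'=P_\Omega f$, we have $H_B(f')=H_B(f)-\delta_1$ and $H_\Omega(f')=H_\Omega(f)-\delta_1$. By \eqref{eq:twoblock} and induction on $d$,
\begin{align*}
H_\Omega(f)&\le\delta_1+\gamma\big(H_B(f')+H_{B'}(f')\big)\\
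&\le\delta_1+\gamma\big((\gamma^{d-1}-1)\delta_1+\gamma^{d-1}\delta_2\big)\le\gamma^d(\delta_1+\delta_2).
\end{align*}
This proves \eqref{eq:recursion}. The updates of a set $B$ of non-interacting sites compose to $P_B$, so the entropy contraction follows. Taking $f=1+t\varphi$ and letting $t\to0$ gives $\tau\le\Lambda$.

For the mixing time, let $\pi=\bigotimes_v\pi_v$ be the product measure with field $h$. Then $\nu\ge\exp(-n/2)\pi$. The local field at $v$ is always within $\sqrt n$ of $h_v$. So, given the past, the last update of $v$ in a round produces the value $y_v$ with probability at most $\exp(2\sqrt n)\pi_v(y_v)$. Hence $P_w(x,y)\le\exp(3n^{3/2})\nu(y)$ for all $x,y$. After $1+s$ rounds the relative entropy with respect to $\nu$ is thus at most $3n^{3/2}\exp(-s/\Lambda)$. By Pinsker's inequality, the chain has mixed once this is at most $1/8$.
\end{proof}

For $\beta\le1/2$ we have $\log_2\frac1{1-\beta}\le2\beta$, and so $\Lambda\le2D^{2\beta}$. Combining this with Theorem~\ref{thm:lower} determines the order of the exponent.

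\begin{corollary}
There are universal constants $c,C>0$ such that, if $\beta\le1/2$ and $\beta\log n\ge C$, then
\[
n^{c\beta}\le\sup\tau(\nu,w)\le2n^{4\beta},\qquad
n^{c\beta}\le\sup\tmix(\nu,w)\le Cn^{4\beta}\log n,
\]
where the suprema are over $\nu\in\cI(n,\beta)$ and rounds $w$ of length at most $n^2$.
\end{corollary}

\section{Some examples}\label{sec:examples}
\paragraph{Needles.}
Let $J=uu^T$ with $|u|^2\le\beta$. The influence of $v'$ on $v$ is at most $|u_vu_{v'}|$ \cite{EKZ}, and the standard coupling argument \cite{DGJ,Hayes} applies to every round. Couple two copies of the chain optimally at each update, and let $p_v$ be the probability that they disagree at $v$. Updating $v$ replaces $p_v$ by at most $|u_v|\sum_{v'}|u_{v'}|p_{v'}$. After one round, $p_v\le r|u_v|$ for all $v$, with $r=|u|_1$. This bound is preserved by each update, and each further round multiplies $r$ by $\beta$.

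Apply this to the reversible chain $P_wP_w^*$, a step of which consists of two rounds. We get $\|P_w\|_0^2\le\beta^2$, that is, $\tau\le1/(1-\beta^2)$. Thus \eqref{eq:tau} holds with a dimension-free constant on every needle, while Theorem~\ref{thm:lower} shows that it can fail polynomially for the measure being decomposed.

\paragraph{Deleting updates.}
Take the model of Theorem~\ref{thm:lower} with $n$ even, and the round for which $\tmix\ge n^{c\beta}$. In odd repetitions of the round, delete all updates of the spins $\sigma'_j$. In even repetitions, delete all updates of the spins $\sigma_j$. Two consecutive repetitions now form a round of depth two. By Theorem~\ref{thm:mixing}, the censored chain mixes from every initial state in $O(\log n)$ repetitions. Putting the deleted updates back delays mixing by a factor of order at least $n^{c\beta}/\log n$.

\paragraph{The Sherrington--Kirkpatrick model.}
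At inverse temperature $\beta_0<1/4$, after a shift of the diagonal, this model belongs to $\cI(n,4\beta_0+o(1))$ with high probability \cite{EKZ}. Theorem~\ref{thm:upper} then gives $\tau=O_{\beta_0}(R\log^2n)$ for all external fields and all rounds of multiplicity $R$, including rounds chosen with knowledge of the disorder. Our lower bound uses the special structure of the kernel $\kappa$, and we do not claim it for this model.

\appendix
\section{Proof of Lemma~\ref{lem:conserve}}\label{app}
The density of $Y$ is proportional to $\exp(-\Phi)$, where
\[
\Phi(y)=\frac{|y|^2}2-\sum_v\log\cosh\big((h+J^{1/2}y)_v\big),\qquad\nabla^2\Phi\succeq(1-\beta)\Id.
\]
By continuity we may assume $f>0$. Let $\nu_y$ be the law of $X$ given $Y=y$, and let $G(y)=\EE_{\nu_y}f$. The Bakry--\'Emery criterion \cite{BGL} gives
\[
\Ent(G(Y))\le\frac1{2(1-\beta)}\,\EE\big[G(Y)\,|\nabla\log G(Y)|^2\big].
\]
The vector $\nabla\log G(y)$ is $J^{1/2}$ times the difference between the means of the probability measures $f\nu_y/G(y)$ and $\nu_y$. Apply Pinsker's inequality in each coordinate, and use that relative entropy with respect to a product measure is superadditive. This gives
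\[
|\nabla\log G(y)|^2\le2\beta\,\Ent_{\nu_y}(f)/G(y).
\]
Therefore
\[
\Ent_\nu(f)=\Ent(G(Y))+\EE\Ent(f\mid Y)\le\Big(\frac\beta{1-\beta}+1\Big)\EE\Ent(f\mid Y),
\]
which is the first inequality. The second follows by taking $f=1+tg$ and letting $t\to0$.\qed

\end{document}
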